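# Testing Homogeneity for Normal Mixture Models in Growing Dimension: Gumbel and Tracy–Widom Laws for the Variational Free Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational Bayes test of homogeneity requires the null distribution of the variational free energy, which has been known only in fixed dimension. We derive it when the dimension $d$ grows faster than $\log n$, where $n$ is the sample size. We test one normal distribution against a mixture of two with a common covariance, using conjugate priors centred at the sample mean. For $d=o(n^{3/5})$, the Dirichlet hyperparameter $\phi$ has the critical value $\phi_{\rm cr}=d\log n/(2\log(n/d))$. Suppose that $(1+\delta)\phi_{\rm cr}\le\phi\le n^{4/5}$ for a fixed $\delta>0$. If the covariance is unknown and $d^5\log^9n=o(n)$, we determine the globally minimized free energy through its constant order term. That term follows a Gumbel law with explicit location and scale, and the location changes as $\phi$ crosses the scale $n^{1/4}d^{3/4}$. If the covariance is known and $d=o(n^{3/5})$, the fluctuations have order $d^{1/3}$ and follow the Tracy–Widom law. Both results give tests of asymptotically exact level.

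## 1 Introduction

Normal mixtures are a standard tool for clustering, and the first question in using them is whether the data contain more than one cluster. This is the problem of testing homogeneity. The null hypothesis is a singularity of the model, so the usual $\chi^2$ theory fails [1]. Modified likelihood ratio tests and EM tests give usable limit laws in fixed dimension [2, 3, 4].

A Bayesian test uses the marginal likelihood ratio, which is hard to compute. Kariya and Watanabe [5] proposed replacing it by its variational Bayes (VB) approximation. They pointed out that a test needs the random term of the variational free energy, whereas earlier theory [6] concerned the coefficient of $\log n$. For a univariate mixture with one known component, they found a phase transition at $\phi=1$ and a $\chi^2$ constant order term above it.

Later work treats components with $d$ parameters. Wang and Yang [7] obtained matching bounds on the free energy on both sides of the critical value $(d+1)/2$. Pham, Le and Ho [8] obtained weak limits in every phase. In these results $d$ is fixed and the parameter space is compact.

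When $d$ grows, Verzelen and Arias-Castro [9] determined the minimax rates for detecting a mixture. Rates do not give the critical value of a test of prescribed level. To our knowledge, no limit law for the variational free energy of a mixture is known in this setting.

In this paper we derive two such laws for two components with a common covariance. The mixture ratio and both means are unknown and unrestricted. We assume $d/\log n\to\infty$ and $(1+\delta)\phi_{\rm cr}\le\phi\le n^{4/5}$. The priors are given in Section 2. The test statistic $T$ is an explicit constant minus the free energy difference between the two hypotheses.

- **Unknown covariance, $d^5\log^9n=o(n)$** (Theorem 3). Under the null hypothesis,
$$T=\frac{E^2}{2}d-\frac{\log d}{2\nu}+(\text{explicit bounded term})+\frac{\xi_n}{\nu},$$
where $E\approx1.794$, $\nu\approx0.507$, and $\xi_n$ converges to the standard Gumbel law. Thus the random term remains of constant order although the number of parameters diverges.
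- **Known covariance, $d=o(n^{3/5})$** (Theorem 2). Under the null hypothesis,
$$T=d-\frac{d^{3/2}}{3\sqrt n}+d^{1/3}\xi_n,$$
where $\xi_n$ converges to the Tracy–Widom law.

Both laws fail if $\phi\le(1-\delta)\phi_{\rm cr}$ (Theorem 1). We do not claim that the exponents $1/5$ and $3/5$ are optimal.

The proofs express the free energy as a maximum over projections of the data. With unknown covariance, the relevant features of a projection are its skewness and kurtosis, as in fixed dimension [3, 4]. The associated Gaussian fields appear in the fixed-dimensional theory of projection pursuit [10]. They are the spherical 3-spin and 4-spin glasses. We use the Poisson limit of Subag and Zeitouni [11] for the 4-spin field, and adapt their perturbation argument to include the skewness.

## 2 Bayesian hypothesis test

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent. The hypotheses are
$$\text{N.H.}:\ X_i\sim\mathcal N(\mu,\Sigma),\qquad \text{A.H.}:\ X_i\sim(1-a)\mathcal N(\mu_0,\Sigma)+a\mathcal N(\mu_1,\Sigma).$$
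The prior of $a$ is $\mathrm{Beta}(\phi,\phi)$. Given $\Sigma$, the means have independent priors $\mathcal N(\bar X,\Sigma/\tau)$, where $\bar X$ is the sample mean. If the covariance is *known*, we set $\Sigma=I_d$. If it is *unknown*, it has the invariant prior $|\Sigma|^{-(d+1)/2}d\Sigma$ under both hypotheses.

Let $F_0$ be minus the log marginal likelihood under N.H. The variational free energy under A.H. is
$$F=\min_{q,r}\ \mathbb E_{qr}\log\frac{q(\text{labels})\,r(\text{parameters})}{p(X^n,\text{labels},\text{parameters})}.$$
The VB test rejects N.H. when $F-F_0$ is small. This difference is translation invariant, and it is affine invariant if the covariance is unknown. Under N.H. we may therefore assume $X_i\sim\mathcal N(0,I_d)$.

Throughout, $n\to\infty$ and
$$\tau>0\text{ is fixed},\qquad d/\log n\to\infty,\qquad d=o(n^{3/5}),\qquad 0<\phi\le n^{4/5}.\tag{A}$$
We write
$$\varepsilon=\sqrt{d/n},\qquad \phi_{\rm cr}=\frac{d\log n}{2\log(n/d)}.$$
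The letters $c,C$ denote positive constants independent of $n$, and "w.h.p." means with probability tending to one. The standard normal law and its density are both denoted by $\gamma$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$, and $H_k$ are the orthonormal Hermite polynomials.

## 3 Variational approximation and projections of the data

### 3.1 The variational free energy

The optimal $q$ is a product measure. Let $y_i$ be the probability that $X_i$ has label 1, and put
$$n_1=\sum_iy_i,\qquad n_0=n-n_1,\qquad \alpha=n_1/n,\qquad v=\alpha(1-\alpha).$$
Define
$$I(y)=\sum_i\Big[y_i\log\frac{y_i}{\alpha}+(1-y_i)\log\frac{1-y_i}{1-\alpha}\Big],\qquad \omega=\frac{nv}{n_0+\tau}+\frac{nv}{n_1+\tau},$$
$$P(\alpha)=n_1\log\alpha+n_0\log(1-\alpha)-\log\frac{B(n_0+\phi,n_1+\phi)}{B(\phi,\phi)}+\frac d2\log\frac{(n_0+\tau)(n_1+\tau)}{\tau(n+\tau)}.$$
Note that $1-C/(nv)\le\omega\le1$.

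For given $y$, minimizing over $r$ amounts to a conjugate integral. Let $w=\sum_iy_i(X_i-\bar X)$ and $S=\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. The resulting free energy, minus $F_0$, is
$$P(\alpha)+I(y)-\frac{\omega|w|^2}{2nv}\qquad\text{or}\qquad P(\alpha)+I(y)+\frac n2\log\Big(1-\frac{\omega\,w^\top S^{-1}w}{nv}\Big),$$
for known and unknown covariance respectively.

For a unit vector $u$, put
$$s_u^2=\frac{u^\top Su}{n},\qquad x_i^u=\frac{u\cdot(X_i-\bar X)}{s_u},\qquad \rho=\frac1{n\sqrt v}\sum_ix_i^uy_i.$$
Set $Q(\alpha)=P(\alpha)-P(1/2)$. Our statistic is
$$T:=P(1/2)-(F-F_0)=\max_{u,y}\{\Psi-I(y)-Q(\alpha)\},\tag{1}$$
where
$$\Psi=\tfrac n2\,\omega s_u^2\rho^2\quad\text{(known)},\qquad \Psi=-\tfrac n2\log(1-\omega\rho^2)\quad\text{(unknown)},$$
and $\Psi=0$ if $v=0$. Taking $y\equiv1/2$ shows that $T\ge0$. By symmetry we may restrict the maximum to $\alpha\le1/2$.

### 3.2 Comparison with a univariate likelihood

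Consider the mixture of mean zero and variance one
$$p_{\alpha,\rho}=(1-\alpha)\,\mathcal N\Big(-\frac{\alpha\rho}{\sqrt v},1-\rho^2\Big)+\alpha\,\mathcal N\Big(\frac{(1-\alpha)\rho}{\sqrt v},1-\rho^2\Big).$$
Put $g=\log(p_{\alpha,\rho}/\gamma)$ and $\ell_{\alpha,\rho}(x)=\sum_ig(x_i)$.

Write $y_{i1}=y_i$ and $y_{i0}=1-y_i$. For a univariate mixture $a_0p_0+a_1p_1$, Jensen's inequality gives
$$\sum_{i,k}y_{ik}\log\frac{a_kp_k(x_i^u)}{y_{ik}}\le\sum_i\log(a_0p_0+a_1p_1)(x_i^u),\tag{2}$$
with equality when $y$ is the vector of posterior probabilities under that mixture.

Among normal mixtures with a common variance, the left side of (2) is maximized at $p_{\alpha,\rho}$. Evaluating it there yields
$$J:=-\tfrac n2\log(1-\rho^2)-I(y)\le\ell_{\alpha,\rho}(x^u).\tag{3}$$
Conversely, if $y$ is the posterior vector under $p_{\alpha',\rho'}$, then
$$J\ge\ell_{\alpha',\rho'}(x^u).\tag{4}$$
If in addition $1-\rho'^2=s_u^{-2}$, the same argument with the variance held at $s_u^{-2}$ gives
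$$\tfrac n2s_u^2\rho^2-I(y)\ge\ell_{\alpha',\rho'}(x^u)+\tfrac n2(s_u^2-1-\log s_u^2).\tag{5}$$

### 3.3 Uniform estimates

For $x\in\mathbb R^n$, let $z\mapsto z+e(z)$ be the increasing map that sends $\gamma$ to the empirical law of $x$. We call $e$ the *displacement* of $x$. Its norm is the quadratic Wasserstein distance between the two laws. Taylor's formula gives
$$\Big|\frac1n\sum_if(x_i)-\int f\,d\gamma-\langle f',e\rangle\Big|\le\tfrac12\sup|f''|\,\|e\|^2.\tag{6}$$

Let $e_u$ be the displacement of $(u\cdot X_i)_i$, and let $\tilde e_u$ be that of $x^u$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S/n$. The following lemmas are proved in the appendix.

**Lemma 1.** Under (A) and N.H., for any deterministic $1\le k\le d$, the following hold w.h.p. for all $u$.

(a) $\|e_u\|+\|\tilde e_u\|+|s_u-1|\le C\varepsilon$.

(b) $\displaystyle n\|\tilde e_u\|^2\le C\Big\{k+\log n+(\lambda_1-s_u^2)\sum_{j>k}\frac1{\lambda_1-\lambda_j}\Big\}$.

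Part (a) quantifies the known fact that all projections are nearly normal when $d=o(n)$; see [12]. Part (b) improves it near the first principal component.

For the mixture $p_{\alpha,\rho}$, put $t=\rho^2/v$ and $\Delta^2=\int(\sqrt{p_{\alpha,\rho}}-\sqrt\gamma)^2$. Its Hermite coefficients $b_k=\int H_k\,p_{\alpha,\rho}$ satisfy $b_1=b_2=0$ and
$$b_3=\frac{\rho^3(1-2\alpha)}{\sqrt{6v}},\qquad b_4=\frac{\rho^4(1-6v)}{v\sqrt{24}}.\tag{7}$$
Let $b=(b_3^2+b_4^2)^{1/2}$. Since $1-2\alpha$ and $1-6v$ have no common zero, $b\ge cv\min(t,1)^2$.

**Lemma 2.** Fix $\rho_*<1$, and let $0<\alpha\le1/2$ and $|\rho|\le\rho_*$. There is $t_0>0$ such that the following hold.

(a) $|g''|\le Ct$, $\ b^2\le C(1+t)^4\Delta^2$, and $\|g'\|^2\le C(1+t)^7\Delta^2$.

(b) If $t\le t_0$, then $\|g'-b_3H_3'-b_4H_4'\|\le Ctb$ and $|\int g\,d\gamma+b^2/2|\le Ctb^2$.

(c) If $t\le t_0$ and $y$ is the posterior vector of $x^u$ under $p_{\alpha,\rho}$, then the average of $y$ differs from $\alpha$ by at most $C\sqrt t\,(\|\tilde e_u\|+b)$. The empirical variance of $y$ is at most $Ct$.

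In the situation of (c), if the average of $y$ stays away from 0 and 1 and $s_u$ is bounded, then replacing $\omega$ by 1 changes $\Psi$ by $O(t)$.

**Lemma 3.** Fix $\rho_*<1$ and $C_0>0$. Under (A) and N.H., w.h.p.
$$\ell_{\alpha,\rho}(x^u)\le-\tfrac12n\Delta^2+Cd\log(2+t)$$
for all $u$, all $\alpha\in[d/n,1/2]$, and all $|\rho|\le\rho_*$ with $t\le C_0\log n$.

## 4 Phase transition induced by the hyperparameter

We first determine which configurations minimize the free energy. When $d=n^\beta$, the critical value is $d/(2(1-\beta))$. It exceeds the fixed-dimensional value $(d+1)/2$ by a constant factor.

**Theorem 1.** Assume (A) and N.H., with known or unknown covariance.

(i) If $\limsup\phi/\phi_{\rm cr}<1$, then $T\ge cd\log n$ for large $n$, and the maximizing $\alpha\le1/2$ in (1) tends to zero in probability.

(ii) If $\liminf\phi/\phi_{\rm cr}>1$, there is $\alpha_0>0$ such that w.h.p. $T\le Cd$ and every maximizer with $\alpha\le1/2$ satisfies
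$$\alpha\ge\alpha_0,\qquad b\le C\varepsilon,\qquad t\le C\sqrt\varepsilon.$$

**Proof.** *Step 1: the random part.* Regard $y$ as a function of $z$, equal to $y_i$ on the quantile interval that is mapped to $x^u_i$. Put $\rho_0=\langle z,y\rangle/\sqrt v$. Since $\|y-\alpha\|^2\le v$, Lemma 1 gives $|\rho-\rho_0|\le C\varepsilon$.

For given $\alpha$, the quantity $|\rho_0|$ is largest when $y$ is the indicator of a half-line. This largest value is continuous in $\alpha$, is less than 1, and has square at most $C\alpha\log(1/\alpha)$. Hence $|\rho|\le\rho_*<1$, and $t\le C\log(1/\alpha)$ when $\alpha\ge d/n$. By (3) and Lemma 3,
$$J\le-\tfrac12n\Delta^2+Cd\log\big(2+\log(1/\alpha)\big)\qquad(d/n\le\alpha\le1/2).\tag{8}$$

Next, $I(y)/n$ is the average, with weights $\alpha$ and $1-\alpha$, of the Kullback–Leibler divergences of $y\gamma/\alpha$ and $(1-y)\gamma/(1-\alpha)$ from $\gamma$. Each divergence is at least half the squared mean of that law, so $I(y)\ge n\rho_0^2/2$. For $\alpha\le d/n$ we have $\rho_0^2\le C\varepsilon^2\log n$. Therefore
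$$J\le\tfrac n2(\rho^2-\rho_0^2)+Cn\rho^4\le Cd\sqrt{\log n}\qquad(\alpha\le d/n).\tag{9}$$

For unknown covariance, $\Psi-I\le J$. For known covariance,
$$\Psi-I\le J+\tfrac n2\{s_u^2\rho^2+\log(1-\rho^2)\}\le J+\tfrac n2\{(s_u^2-1)\rho^2-\tfrac12\rho^4\}\le J+Cd.\tag{10}$$

*Step 2: the subcritical case.* Up to a constant, $P(\alpha)=\Pi(n_0)+\Pi(n_1)$, where
$$\Pi(m)=m\log m-\log\Gamma(m+\phi)+\tfrac d2\log(m+\tau).$$
The trigamma function $\psi'$ is decreasing and satisfies $1/z\le\psi'(z)\le1/(z-1)$ for $z>1$. Thus $\Pi''$ increases with $\phi$, and so does $Q$.

At $\phi=(1-\delta)\phi_{\rm cr}$, Stirling's formula gives
$$Q(0)=\phi\log(n/\phi)-\tfrac d2\log n+O(d)=-\tfrac\delta2d\log n+O(d).$$
Hence $T\ge-Q(0)\ge cd\log n$ in case (i).

On any fixed interval $[\alpha_1,1/2]$, the bound $\Pi''(m)\ge-Cd/m^2$ gives $Q\ge-Cd$. By (8) and (10), the objective in (1) is at most $Cd$ there. This proves (i).

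*Step 3: the supercritical case.* Choose $\delta>0$ with $\phi_1:=(1+\delta)\phi_{\rm cr}\le\phi-1$ for large $n$. The function
$$m\log m-\log\Gamma(m+\phi)+\phi_1\log(m+\phi_1)$$
is convex. Consequently
$$Q(\alpha)\ge\phi_1L_{\phi_1}-\tfrac d2L_\tau,\qquad L_x:=\log\frac{(n/2+x)^2}{(n_0+x)(n_1+x)}.$$

For $\alpha\le d/n$, we have $L_{\phi_1}\ge\log(n/d)-C$ and $L_\tau\le\log n+C$. Thus $Q\ge cd\log n$. Since $T\ge0$, (9) and (10) exclude this range.

For $\alpha\ge d/n$, note that $L_0=\log(1/4v)$ and
$$0\le L_0-L_x\le\log\Big(1+\frac{(1-2\alpha)^2x}{nv}\Big).$$
For $x=\phi_1=O(d)$, the right side is $o(L_0)$ uniformly, as one sees by treating $\alpha\le\varepsilon$ and $\alpha\ge\varepsilon$ separately. Since $\phi_{\rm cr}\ge d/2$, we obtain $Q\ge cd\log(1/4v)$.

Combining this with (8), (10) and $T\ge0$ gives $\alpha\ge\alpha_0$, $T\le Cd$ and $n\Delta^2\le Cd$. Lemma 2(a) then gives $b\le C\varepsilon$, and hence $t\le C\sqrt\varepsilon$. ∎

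In case (ii), the trigamma bounds also show that $\Pi''(m)=(1+o(1))(\phi-d/2)/m^2$ for $m$ of order $n$. Therefore, uniformly on compact subsets of $(0,1)$,
$$Q(\alpha)=(1+o(1))\Big(\phi-\frac d2\Big)\log\frac1{4v}\asymp\phi(1-2\alpha)^2,\qquad |Q'(\alpha)|\le C\phi|1-2\alpha|.\tag{11}$$

## 5 Asymptotic form of the variational free energy when the covariance is known

**Theorem 2.** Assume (A), N.H., known covariance and $\liminf\phi/\phi_{\rm cr}>1$. Then
$$F-F_0=P(1/2)-d+\frac{d^{3/2}}{3\sqrt n}-d^{1/3}\xi_n,$$
where $\xi_n$ converges in distribution to the Tracy–Widom law $\mathrm{TW}_1$.

**Proof.** We use two results on real Wishart matrices.

- When $d\to\infty$ and $d/n\to0$, we have $d^{2/3}\varepsilon^{-1}\{\lambda_1-(1+\varepsilon)^2\}\Rightarrow\mathrm{TW}_1$ [13, 14].
- When $\log d\asymp\log n$, rigidity [15] places $\lambda_j$ within $\varepsilon j^{-1/3}d^{-2/3+\delta}$ of its Marchenko–Pastur quantile. This holds w.h.p. for all $j\le d/2$, for each fixed $\delta>0$. In particular, $\lambda_1-\lambda_j\ge c\varepsilon(j/d)^{2/3}$ for all $j\ge d^{1/3}$.

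Take $k=d$ if $d\le n^{2/5}$, and $k=\lceil d^{1/3}\rceil$ otherwise. In both cases the sum in Lemma 1(b) is at most $Cd/\varepsilon=Cn\varepsilon$. Hence
$$n\|\tilde e_u\|^2\le C\{k+n\varepsilon(\lambda_1-s_u^2)\}.\tag{12}$$
Put
$$\Lambda=\tfrac n2(\lambda_1-1-\log\lambda_1),\qquad R_n=\varepsilon^2d+\varepsilon\sqrt{dk}.$$
By (A) and the choice of $k$, we have $R_n=o(d^{1/3})$. Expanding $\Lambda$ at $(1+\varepsilon)^2$ gives
$$d^{-1/3}(\Lambda-d+\varepsilon d/3)\Rightarrow\mathrm{TW}_1.$$
It therefore suffices to show that $|T-\Lambda|\le CR_n$ w.h.p.

*Lower bound.* Let $u$ be the top eigenvector. Let $y$ be the posterior vector under $p_{1/2,\rho'}$ with $\rho'^2=1-1/\lambda_1$. For this mixture $t\le C\varepsilon$ and $nb^2\le C\varepsilon^2d$, and (12) gives $n\|\tilde e_u\|^2\le Ck$.

By (6) and Lemma 2, $|\ell_{1/2,\rho'}(x^u)|\le CR_n$. By Lemma 2(c) and (11), both $Q$ and the effect of $\omega$ are at most $CR_n$. Now (5) gives $T\ge\Lambda-CR_n$.

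*Upper bound.* Consider a maximizer of (1), and write $\ell=\ell_{\alpha,\rho}(x^u)$. Since $T\ge0$ and $J\le Cd$, (10) gives $\rho^2\le C\varepsilon$. By (7),
$$nb^2\le Cd\{\varepsilon(1-2\alpha)^2+\varepsilon^2\}.\tag{13}$$
Then (6) gives $\ell=o(d)$. The lower bound $T\ge(1-o(1))d$ and (10) now force $\rho^2\ge c\varepsilon$.

Put $D=\tfrac n2\rho^2(\lambda_1-s_u^2)$. By (3) and the first inequality in (10),
$$T\le\Lambda-D+\ell-Q(\alpha).$$
By (12), $n\|\tilde e_u\|^2\le C(k+D)$. Since $\int g\,d\gamma\le0$, (6) yields
$$\ell\le C\sqrt{nb^2(k+D)}+C\varepsilon(k+D)\le D+Cnb^2+C\sqrt{nb^2k}+C\varepsilon k.$$
Insert (13) and use $Q(\alpha)\ge cd(1-2\alpha)^2$. The terms containing $1-2\alpha$ contribute at most $C\varepsilon k$ in total. Hence $T\le\Lambda+CR_n$. ∎

The vector $y$ in the lower bound is computed from the first principal component. The VB-EM algorithm never increases the free energy. Thus Theorem 2 also holds for every iterate of VB-EM started from this $y$.

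## 6 The constant order term when the covariance is unknown

Let $\nu\approx0.507$ be the unique solution in $(1/3,1)$ of
$$\log\frac{1+3\nu}{1-\nu}=\frac{4\nu}{(1-\nu)(1+3\nu)}.$$
Define
$$E=\frac2{\sqrt{(1-\nu)(1+3\nu)}}\approx1.794,\qquad C_*=8\pi\nu^2E^2\,\frac{3\nu-1}{3\nu+1}\approx4.30,\qquad \kappa_n=\frac{3\phi}{(6E^2d)^{3/4}\,n^{1/4}}.$$

**Theorem 3.** Assume (A), N.H., unknown covariance, $\liminf\phi/\phi_{\rm cr}>1$ and $d^5\log^9n=o(n)$. Then
$$F-F_0=P(1/2)-\frac{E^2}2(d-1)+\frac{\log(C_*d)}{2\nu}-\frac1{2\nu}\log\frac{4\kappa_n+1+3\nu}{4\kappa_n+1-\nu}-\frac{\xi_n}\nu,$$
where $\Pr(\xi_n\le z)\to\exp(-e^{-z})$ for every $z\in\mathbb R$.

The term containing $\kappa_n$ tends to $-E^2/2$ if $\phi\ll n^{1/4}d^{3/4}$, and to zero if $\phi\gg n^{1/4}d^{3/4}$. In the first regime the mixture ratio adapts to the sample skewness, and in the second the prior prevents this. This crossover is visible only at constant order.

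### 6.1 The limiting Gaussian fields

Let $Y_3,Y_4$ be independent centred Gaussian fields on the unit sphere of $\mathbb R^d$, with $\mathbb EY_k(u)Y_k(u')=(u\cdot u')^k$. Put
$$M_\vartheta=\max_u\{\cos\vartheta\,Y_4(u)+\sin\vartheta\,Y_3(u)\},\qquad \chi=\frac{E(1-\nu)}4,$$
$$m_d=E\Big(d-\frac12\Big)-\frac1{2\nu E}\log\frac{C_*d}{\nu^2E^2}.$$
List the critical points of $Y_4$ as $\pm u_1,\pm u_2,\dots$ in decreasing order of value. Set $\zeta_j=\sqrt d\,Y_4(u_j)-m_d$ and $Z_j=Y_3(u_j)$.

**Lemma 4.** As $d\to\infty$, the following hold.

(a) The sequence $(\zeta_j,Z_j)_j$ converges in finite-dimensional distributions to the ordered points of a Poisson process of intensity $e^{-\nu E\zeta}d\zeta$, with independent standard normal marks.

(b) For fixed $A$, uniformly in $|r|\le A$,
$$\max_u\{\sqrt d\,Y_4(u)+rY_3(u)\}=m_d+\max_j(\zeta_j+|rZ_j|)+\tfrac32\chi r^2+o_P(1).$$
The maximizing indices $j$ are tight, uniformly in $|r|\le A$.

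(c) For fixed $B$,
$$\lim_{A\to\infty}\limsup_{d\to\infty}\Pr\big(\sqrt d\,M_\vartheta\ge m_d-B\text{ for some }\vartheta\text{ with }\sqrt d\,|\sin\vartheta|\ge A\big)=0.$$

The proof is in Appendix D.

### 6.2 Proof of Theorem 3

By passing to subsequences, we may assume $\kappa_n\to\kappa\in[0,\infty]$.

*Step 1: a quadratic approximation.* Define
$$\sigma=(\sigma_3,\sigma_4)=\sqrt n\,(b_3,-b_4),\qquad G(u)=\sqrt n\,\big(\langle H_3',e_u\rangle,-\langle H_4',e_u\rangle\big).$$
Let $\mathcal R$ be the set of $(\alpha,\rho)$ with $\alpha_0\le\alpha\le1/2$ and $b\le C\varepsilon$, as in Theorem 1. We take $\alpha_0\le1/3$ and $C\ge2$.

On $\mathcal R$ we have $td\le C(d^5/n)^{1/4}\to0$. Also $\langle\tilde e_u,H_j\rangle=\langle e_u,H_j\rangle/s_u$ for $j\ge2$. Thus (6) and Lemmas 1 and 2 give, w.h.p. and uniformly in $u$ and on $\mathcal R$,
$$\ell_{\alpha,\rho}(x^u)=\sigma\cdot G(u)-\tfrac12|\sigma|^2+o(1).$$
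Define
$$V(G)=\max_{u,\ (\alpha,\rho)\in\mathcal R}\{\sigma\cdot G(u)-\tfrac12|\sigma|^2-Q(\alpha)\}.$$
By (3) and Theorem 1, $T\le V(G)+o_P(1)$.

For the converse, take a maximizer of $V(G)$ and let $y$ be the corresponding posterior vector. Here $Q(\alpha)\le Cd$, because $V(G)\ge0$ and $|G|\le C\sqrt d$. By Lemma 2(c), the average of $y$ differs from $\alpha$ by $O(\varepsilon\sqrt t)$. By (11), the resulting change in $Q$ is at most
$$C(\phi\,d\,t\,\varepsilon^2)^{1/2}+C\phi\,t\,\varepsilon^2.$$
This tends to zero, since $\phi dt\varepsilon^2\le C\phi d^{9/4}n^{-5/4}$ and $\phi\le n^{4/5}$. Now (4) gives
$$T=V(G)+o_P(1).\tag{14}$$

*Step 2: Gaussian approximation.* Multiply $H_3'$ and $-H_4'$ by a smooth cutoff at distance $C\sqrt{\log n}$ from the origin, and integrate. This gives functions $f_3,f_4$ of $\gamma$-mean zero with
$$|f_k|\le C\log^2n,\qquad |f_k''|\le C\log n.$$
For large $C$, these functions and their derivatives are within $n^{-10}$ of $H_3$, $-H_4$ and their derivatives in $L^2(\gamma)$. By (6), replacing $G_k(u)$ by $n^{-1/2}\sum_if_k(u\cdot X_i)$ changes $V$ by $O(\varepsilon d\log n)=o(1)$ w.h.p.

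Restrict $u$ to an $n^{-3}$-net of the sphere, and restrict $(\sigma,Q)$ to an $n^{-3}$-net of its attainable values. The empirical fields and $Y=(Y_3,Y_4)$ are w.h.p. $n$-Lipschitz in $u$, so each maximum changes by $o_P(1)$. The number $p$ of remaining indices satisfies $\log p\le Cd\log n$.

We use the following theorem of Chernozhukov, Chetverikov, Kato and Koike [16]. Consider $n$ i.i.d. centred vectors in $\mathbb R^p$ whose coordinates are bounded by $B_n\ge1$ and have variances bounded above and away from zero. Their normalized sum and the Gaussian vector with the same covariance assign probabilities to any set $\prod_j(-\infty,z_j]$ that differ by at most
$$C\{B_n^2\log^5(pn)/n\}^{1/4}.$$

Apply this to the coordinates $\sum_k\sigma_kf_k(u\cdot X_i)/|\sigma|$ with $\sigma\ne0$. The event that the discretized maximum is at most a given positive number has the required form. The error is $O((d^5\log^9n/n)^{1/4})=o(1)$.

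Finally, realize the resulting Gaussian vector and $Y$ with one isonormal process. Corresponding coordinates differ by Gaussian variables of standard deviation $O(n^{-10})$, whose maximum is negligible. It therefore suffices to prove the asserted limit law with $V(Y)$ in place of $T$.

*Step 3: the Gaussian maximum.* Write $\sigma=|\sigma|(\sin\vartheta,\cos\vartheta)$. Taking $\alpha=1/2$ gives $V(Y)\ge M_0^2/2$ w.h.p. Since $Q\ge0$, a maximizer satisfies
$$M_\vartheta\ge M_0,\qquad (|\sigma|-M_\vartheta)^2\le M_\vartheta^2-M_0^2.$$
By Lemma 4(a) and (c), $\sqrt d\sin\vartheta=O_P(1)$. By (7),
$$\Big|\frac{b_3}{b_4}\Big|=\frac{2|1-2\alpha|}{|1-6v|\sqrt t}.$$
This ratio tends to zero, so $\alpha\to1/2$ and $\sigma_4>0$. Lemma 4(b) now gives $M_\vartheta^2-M_0^2=O_P(1)$. Hence
$$\sigma_4=m_d/\sqrt d+O_P(1),\qquad r:=\sqrt d\,\sigma_3/\sigma_4=O_P(1).\tag{15}$$

Every $\sigma$ in this range is attained in $\mathcal R$. Indeed, for $\alpha\in[1/3,1/2]$ we can solve (7) for $|\rho|$ in terms of $\sigma_4$. Then $|\sigma_3|$ is continuous in $\alpha$, vanishes at $1/2$, and tends to infinity with $n$ at $1/3$. Its sign is that of $\rho$.

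In the range (15), formula (7) gives $\rho^4\sim\sqrt6E\varepsilon$ and $\sigma_3^2\sim\frac23n\rho^6(1-2\alpha)^2$. By (11) and $d=o(n^{1/4}d^{3/4})$,
$$Q(\alpha)=\tfrac12\{(1+o(1))\kappa_n+o(1)\}\sigma_3^2.$$
Suppose that $\kappa<\infty$. By Lemma 4(b), the objective, maximized over $u$, equals
$$\frac{m_d^2}{2d}-\frac12\Big(\sigma_4-\frac{m_d}{\sqrt d}\Big)^2+E\max_j(\zeta_j+|rZ_j|)-\frac{K}{2}E^2r^2+o_P(1),$$
where
$$K=1+\kappa-\frac{3\chi}{E}=\kappa+\frac{1+3\nu}{4}>\nu.$$
Maximize over $\sigma_4$ and over $|r|\le A$, and then let $A\to\infty$. The tightness in (15) justifies this passage and gives
$$V(Y)-\frac{m_d^2}{2d}\ \Rightarrow\ \max_j\Big\{E\zeta_j+\frac{Z_j^2}{2K}\Big\},$$
where the right side uses the limiting marked Poisson process. If $\kappa=\infty$, the maximizing $r$ tends to zero, and the same formula holds with $1/K=0$.

The mean number of points with $E\zeta_j+Z_j^2/(2K)>z$ is
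$$\frac{e^{-\nu z}}{\nu E}\,\mathbb Ee^{\nu Z_1^2/(2K)}=\frac{e^{-\nu z}}{\nu E}\sqrt{\frac{4\kappa+1+3\nu}{4\kappa+1-\nu}}.$$
The limiting distribution function is the exponential of minus this number. Since
$$\frac{m_d^2}{2d}=\frac{E^2}2(d-1)-\frac1{2\nu}\log\frac{C_*d}{\nu^2E^2}+o(1),$$
the theorem follows. ∎

## 7 The VB test

The variable $\xi_n$ in Theorems 2 and 3 is an explicit function of $F-F_0$. For a level $\beta\in(0,1)$, we reject N.H. when $\xi_n$ exceeds the $(1-\beta)$-quantile of its limit law. For unknown covariance this threshold is $-\log(-\log(1-\beta))$.

**Theorem 4.** Under the conditions on $d,\phi,\tau$ in Theorem 2 or Theorem 3, respectively, the level of the test tends to $\beta$. Suppose instead that the data come from a mixture with $a=1/2$ and bounded separation $\theta=(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)$. The power tends to one if $\theta\gg(d/n)^{1/2}$ for known covariance, or if $\theta\gg(d/n)^{1/4}$ for unknown covariance.

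**Proof.** The first assertion is immediate. For the second, project onto the direction of $\Sigma^{-1}(\mu_1-\mu_0)$, and let $y$ be the true posterior vector. Then $\alpha-1/2=O_P(n^{-1/2})$, so $Q(\alpha)=o_P(1)$. Since $\theta$ is bounded, $|\rho|$ stays away from 1 w.h.p., and replacing $\omega$ by 1 costs $O_P(1)$.

Let $p$ be the projected density. Let $p_*$ be the normal density with the same mean, and with variance one (known covariance) or the same variance (unknown covariance). The maximized log likelihood of a single normal law exceeds that of $p_*$ by $O_P(1)$. The equality case of (2) therefore gives
$$T\ge\sum_i\log\frac p{p_*}(u\cdot X_i)-O_P(1)\ge n\int(\sqrt p-\sqrt{p_*})^2-O_P(1).$$
The last step is Markov's inequality for $\prod_i(p_*/p)^{1/2}$. Inequality (17) below, applied after standardization to $H_2$ or $H_4$, bounds the integral below by $c\theta^2$ or $c\theta^4$. Thus $T/d\to\infty$ in probability, whereas the critical value of $T$ is $O(d)$. ∎

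These separation rates match the minimax lower bounds of [9].

## 8 Conclusion

We derived the null distribution of the VB statistic for one normal component against two, with a common covariance and $d/\log n\to\infty$. For $(1+\delta)\phi_{\rm cr}\le\phi\le n^{4/5}$, it is Tracy–Widom when the covariance is known and $d=o(n^{3/5})$. It is Gumbel when the covariance is unknown and $d^5\log^9n=o(n)$.

The Gumbel law concerns the global minimum of the free energy, and we have not shown that VB-EM finds this minimum. The null law of its actual output remains open for unknown covariance. So do the largest dimensions in which the two laws hold.

## Appendix

### A. Proof of Lemma 1

Let $X$ be the $n\times d$ data matrix, and let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz. We use an argument of Schechtman [17]. For unit vectors $u,u'$, the vectors $X(u+u')$ and $X(u-u')$ are independent. Given the first, $f(Xu)-f(Xu')$ is an odd Lipschitz function of the second. By Gaussian concentration, it is sub-Gaussian with parameter $C|u-u'|$.

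Dudley's tail bound [18, Chapter 8] gives, for each $0<\eta\le2$, with probability at least $1-e^{-d}$,
$$\sup_{|u-u'|\le\eta}|f(Xu)-f(Xu')|\le C\eta\sqrt{d\log(4/\eta)}.\tag{16}$$

(a) Let $f(x)$ be $\sqrt n$ times the norm of the displacement of $x$. This function is 1-Lipschitz, and $\mathbb Ef(Xu)^2\le C\log\log n$ for fixed $u$ [19]. Thus (16) gives $\|e_u\|\le C\varepsilon$ for all $u$. Both $|u\cdot\bar X|$ and $|s_u-1|$ are at most $\|e_u\|$. The identity
$$s_u\tilde e_u(z)=e_u(z)-u\cdot\bar X+(1-s_u)z$$
then gives $\|\tilde e_u\|\le C\|e_u\|$.

(b) The matrix $U$ of left singular vectors of the centred data is a uniformly distributed frame in $\mathbf 1^\perp$, independent of $S$. In the eigenbasis of $S$, we have $x^u=\sqrt n\,Uz$, where $z_j=\sqrt{\lambda_j}\,u_j/s_u$ defines a unit vector. By (a),
$$\sum_j(\lambda_1-\lambda_j)z_j^2\le2(\lambda_1-s_u^2).$$

Condition on $S$. The same symmetry argument, now with concentration on the sphere, shows that $z\mapsto f(\sqrt n\,Uz)$ has sub-Gaussian increments. Put $\Gamma_k=\sum_{j>k}(\lambda_1-\lambda_j)^{-1}$. By Cauchy–Schwarz, the set
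$$\Big\{|z|=1:\ \Gamma_k\sum_j(\lambda_1-\lambda_j)z_j^2\le m\Big\}$$
has Gaussian width at most $\sqrt k+\sqrt m$. It contains the first coordinate vector, where the process is at most $\sqrt{\log n}$ w.h.p.

By generic chaining and the majorizing measure theorem [18, Sections 8.5–8.6], the oscillation of the process on this set is at most $C(\sqrt k+\sqrt m+\sqrt{\log n})$ with probability at least $1-2/n$. Take a union bound over dyadic $m\in[1,2d]$, and use (a) for larger $m$. ∎

### B. Proof of Lemma 2

Write $p=p_{\alpha,\rho}$, and let $y(x)$ be the posterior probability of label 1. Direct differentiation gives
$$g'(x)=\frac{\rho\,(y(x)-\alpha)/\sqrt v-\rho^2x}{1-\rho^2},\qquad y'=\frac{\rho\,y(1-y)}{\sqrt v\,(1-\rho^2)}.$$
Hence $|y'|\le C\sqrt t$ and $|g''|\le Ct$.

*Part (b).* Let $m$ be the mean of a randomly chosen component, and let $Z$ be an independent standard normal variable. Then
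$$b_k=\mathbb E(m+i\rho Z)^k/\sqrt{k!}.$$
Since $|m|\le\sqrt t$ and $\mathbb Em^2=\rho^2=vt$, we get $|b_k|\le v(Ct)^{k/2}$. The odd moments of $m$ contain the factor $1-2\alpha$, so $|b_5|\le Ct|b_3|$.

Put $R=p/\gamma=1+\sum_{k\ge3}b_kH_k$. Hypercontractivity gives $\|H_k\|_{L^q}\le(q-1)^{k/2}$. Thus, for small $t$, the function $R-1-b_3H_3-b_4H_4$ and its derivative are $O(tb)$ in $L^{12}(\gamma)$. Jensen's inequality gives $R(x)\ge\exp(-C\rho^2(1+x^2))$, so $1/R$ is bounded in $L^{12}(\gamma)$.

Part (b) now follows from Hölder's inequality, the bound $b\le Ct^{3/2}$, and
$$g'=R'-\frac{R'(R-1)}R,\qquad \Big|g-(R-1)+\frac{(R-1)^2}2\Big|\le|R-1|^3(1+R^{-3}).$$

*Part (a).* By Cauchy–Schwarz, any density $p$ and function $f$ satisfy
$$\Big(\int f(p-\gamma)\Big)^2\le2\int(\sqrt p-\sqrt\gamma)^2\int f^2(p+\gamma).\tag{17}$$
Taking $f=H_3,H_4$ proves the bound on $b$. Together with (b), this proves the bound on $g'$ for $t\le t_0$.

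For $t>t_0$, let $p_0$ be the component of weight $1-\alpha$. Its mean has absolute value $\alpha\sqrt t$, and its variance is $1-vt$. Since $1-\sqrt{1-y}\ge y/2$,
$$\int y^2p\le4\int\big(\sqrt p-\sqrt{(1-\alpha)p_0}\big)^2\le8\Delta^2+C\alpha^2(1+t)^2.$$
Also $\|y\|^2\le2\int y^2p+2\Delta^2$. The formula for $g'$ then gives
$$\|g'\|^2\le C(1+t)^3(\Delta^2+\alpha^2).$$
It remains to use $\alpha^2\le Cb^2\le C(1+t)^4\Delta^2$.

*Part (c).* Since $|y'|\le C\sqrt t$, the empirical variance of $y(x_i^u)$ is at most $Ct$, and its average is within $C\sqrt t\,\|\tilde e_u\|$ of $\int y\,d\gamma$. Finally,
$$\Big|\int y\,d\gamma-\alpha\Big|=|\langle y-y(0),R-1\rangle|\le C\sqrt t\,b.\qquad∎$$

### C. Proof of Lemma 3

Fix $(\alpha,\rho)$, and put $\eta=(2+t)^{-4}$ and $D=d\log(3/\eta)+d$. For a standard Gaussian vector $z\in\mathbb R^n$,
$$\mathbb Ee^{\ell(z)/2}=(1-\Delta^2/2)^n\le e^{-n\Delta^2/2}.$$

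Let $\hat z$ be the standardization of $z$. It is independent of the empirical mean and standard deviation of $z$. With probability at least $n^{-C}$, these are within $n^{-3}$ of 0 and 1, and then $|\ell(z)-\ell(\hat z)|\le1$. By Markov's inequality, for large $C_1$ the set
$$\mathcal B=\{z:\ell(\hat z)>-n\Delta^2+2D+C_1\log n\}$$
has Gaussian measure at most $e^{-D}$.

Take an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. With probability at least $1-e^{-d}$, we have $Xu\notin\mathcal B$ at every net point. Apply (16) to the distance from $\mathcal B^c$.

On these events and the event of Lemma 1(a), every $x^u$ lies within $r=C\eta\sqrt{d\log(4/\eta)}$ of some $\hat z$ with $z\notin\mathcal B$. Lemmas 1 and 2 also give
$$|\nabla\ell(x^u)|\le\sqrt n\,\|g'\|+Ct\sqrt d\le C\sqrt n\,(1+t)^{7/2}\Delta+Ct\sqrt d.$$
By Taylor's formula and the choice of $\eta$,
$$\ell(x^u)\le-n\Delta^2+2D+C_1\log n+r|\nabla\ell(x^u)|+Ctr^2\le-\tfrac12n\Delta^2+Cd\log(2+t).$$

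On the stated parameter range, the derivatives of both sides with respect to $(\alpha,\rho)$ are bounded by a power of $n$. A union bound over a grid of polynomial size completes the proof, since $d/\log n\to\infty$. ∎

### D. Proof of Lemma 4

**The mean number of critical points.** Put $N=d-1$. Let $W$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$. For $z>2$, let $\Omega(z)$ be the integral of $\log(z-\lambda)$ against the semicircle law. Then
$$\Omega'(z)=\frac{z-\sqrt{z^2-4}}2,\qquad \Omega=\tfrac12\Omega'^2-\log\Omega'.$$
Uniformly on compact subsets of $(2,\infty)$,
$$\mathbb E\det(z-W)^2\le Ce^{2N\Omega(z)},\qquad \mathbb E|\det(z-W)|\sim\frac{e^{N\Omega(z)}}{\sqrt{1-\Omega'(z)^2}}.\tag{18}$$

For the first bound, majorize $\log|z-\lambda|$ by a smooth function $f$ with bounded derivatives that agrees with it near $[-2,2]$. The trace of $f(W)$ has mean $N\Omega(z)+O(1)$ [20], and Gaussian concentration bounds its exponential moments. For the second, apply the saddle point method to the identity $\mathbb E\det(z-W)=\mathbb E(z+iZ/\sqrt N)^N$. The absolute value makes a negligible difference, by the first bound and the exponentially small probability that $\lambda_{\max}(W)>z$.

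Now let $s=\sin\vartheta$ and $Y^\vartheta=\cos\vartheta\,Y_4+sY_3$. The covariance function of this field has first and second derivatives $\Xi'=4-s^2$ and $\Xi''=12-6s^2$ at 1. As in [21, 22], at a fixed point:

- the gradient has law $\mathcal N(0,\Xi'I_N)$;
- the Hessian is $\sqrt{N\Xi''}\,(W-z)$, where $z=(4Y^\vartheta-sY_3)/\sqrt{N\Xi''}$;
- the gradient, $W$ and $(Y_3,Y_4)$ are independent.

By the Kac–Rice formula and Stirling's formula, the mean density of critical values at $h$ is
$$(1+o(1))\sqrt2\,(e\Xi''/\Xi')^{N/2}\,\gamma(h)\,\mathbb E\big[|\det(z-W)|\ \big|\ Y^\vartheta=h\big].\tag{19}$$
Restrictions on $z$ and $W$ may be inserted as indicators in the expectation.

For $s=0$ and $x=h/\sqrt N$ in a compact subset of $(\sqrt3,\infty)$, this is asymptotic to
$$\frac{e^{N\Theta(x)}}{\sqrt{\pi(1-\Omega'(2x/\sqrt3)^2)}},\qquad \Theta(x)=\frac{1+\log3-x^2}2+\Omega\Big(\frac{2x}{\sqrt3}\Big).$$
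The function $\Theta$ is decreasing and concave. The definitions of $\nu$ and $E$ give
$$\Theta(E)=0,\qquad\Theta'(E)=-\nu E,\qquad \Omega'(2E/\sqrt3)^2=\frac{3(1-\nu)}{1+3\nu}=12\chi^2.$$
Substitute $h=(m_d+\zeta)/\sqrt d$ and count antipodal points once. The mean density of the $\zeta_j$ then converges to $e^{-\nu E\zeta}$, locally uniformly. By concavity, it is at most $Ce^{-\nu E\zeta}$ for $|\zeta|\le\delta d$, where $\delta$ is small.

**Part (a).** Subag and Zeitouni [11] prove that, with this centring, the ordered values $\zeta_j$ converge to the Poisson process with the limiting intensity. Moreover, $u_i\cdot u_j\to0$ in probability for fixed $i\ne j$ [11, 23]. Given $Y_4$, the marks are Gaussian with covariances $(u_i\cdot u_j)^3$. This proves (a).

**Part (b).** We follow the local perturbation method of [11]. Put $f=\sqrt d\,Y_4$. The following properties hold w.h.p.

1. The fields $Y_3,Y_4$ and their first three derivatives are at most $C\sqrt d$ in operator norm. This is the usual net bound for Gaussian tensors.
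2. For small $\delta$, every $u_j$ with $\zeta_j\ge-\delta d$ satisfies $\nabla^2f(u_j)\preceq-cd\,I_N$. Indeed, $2E/\sqrt3>2$, so a violation requires $\lambda_{\max}(W)>2+c$. By (18), (19) and Cauchy–Schwarz, the mean number of violations with $|\zeta_j|\le\delta d$ is at most $Ce^{(C\delta-c)d}$. Larger $\zeta_j$ are excluded by (a).
3. For fixed $B$, every $u_j$ with $|\zeta_j|\le B$ satisfies $\operatorname{tr}(-\nabla^2f(u_j))^{-1}=\chi+o(1)$. The same argument applies, because $N^{-1}\operatorname{tr}(z-W)^{-1}\to\Omega'(z)$ in probability.

Let $u$ maximize $f+rY_3$, where $|r|\le A$. By property 1, $f(u)\ge\max f-CA\sqrt d$. The connected component of $\{f\ge f(u)\}$ containing $u$ contains a local maximum $u_*=\pm u_j$ of $f$.

By properties 1 and 2, on a ball of fixed radius around $u_*$,
$$f(u')\le f(u_*)-cd\,|u'-u_*|^2.$$
Hence the component lies inside this ball. Comparing with $u_*$ then gives $|u-u_*|\le CA/\sqrt d$. Taylor's formula shows that the maximum of $f+rY_3$ on such a ball is
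$$f(u_*)+rY_3(u_*)+\frac{r^2}2\nabla Y_3(u_*)^\top(-\nabla^2f(u_*))^{-1}\nabla Y_3(u_*)+O(d^{-1/2}).$$
The quadratic form is bounded uniformly over these critical points. Given $Y_4$, the gradient $\nabla Y_3(u_j)$ has law $\mathcal N(0,3I_N)$. For fixed $j$, properties 2 and 3 therefore show that the form tends to $3\chi$ in probability.

It remains to discard low critical points. The mean number of $j$ with $-\delta d\le\zeta_j\le-B$ and $A|Z_j|\ge|\zeta_j|/2$ is at most
$$C\int_B^\infty e^{\nu Ez-z^2/(8A^2)}\,dz,$$
which tends to zero as $B\to\infty$. Points with $\zeta_j<-\delta d$ are excluded by property 1. Since $Y_3$ is odd, choosing between $u_j$ and $-u_j$ produces $|rZ_j|$. This proves (b).

**Part (c).** First let $|s|\ge s_0$, where $s_0>0$ is fixed. The zero-temperature Parisi formula of Chen and Sen [24], evaluated at a constant order parameter, gives for all $a,m>0$
$$\limsup_{d\to\infty}\frac{\mathbb EM_\vartheta}{\sqrt d}\le\frac12\Big\{\Xi'a+m+\frac1m\log\Big(1+\frac ma\Big)\Big\}.$$
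With $a=\chi$ and $m=\nu E$, the right side equals $E-\chi s^2/2$. Gaussian concentration and a finite net of angles exclude this range, since $M_\vartheta/\sqrt d$ is w.h.p. $C$-Lipschitz in $\vartheta$.

Now let $|s|\le s_0$, with $s_0$ small. We work on the event where property 1 holds and $\max|Y_4|/\sqrt d$ is close to $E$. The relevant values $x=Y^\vartheta/\sqrt N$ are then close to $E$, and $z$ stays in a compact subset of $(2,\infty)$.

Given $x$, the variable $z$ is normal with mean $\bar z=\Xi'x/\sqrt{\Xi''}$ and variance at most $s^2/(N\Xi'')$. Bound the concave function $\Omega$ by its tangent at $\bar z$. The density (19), with this restriction on $z$, is then at most $Ce^{N\Theta_s(x)}$, where
$$\Theta_s(x)=\frac{1+\log(\Xi''/\Xi')-x^2}2+\Omega(\bar z)+\frac{\Omega'(\bar z)^2s^2}{2\Xi''}.$$
We have $\Theta_0=\Theta$ and
$$\frac{\partial\Theta_s}{\partial(s^2)}\Big|_{s=0}=-\frac18+\frac{\Omega'(\bar z)^2}{24}\le-\frac1{12}.$$
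Thus $\Theta_s\le\Theta-cs^2$ for small $s_0$. For each such $\vartheta$, the probability that $\sqrt d\,M_\vartheta\ge m_d-B$ on our event is therefore at most $C_Be^{-cds^2}$.

Finally, use a grid of angles with spacing $d^{-1/2}$. For any $\vartheta$, one of the two neighbouring grid angles $\vartheta'$ satisfies $M_{\vartheta'}\ge\cos(d^{-1/2})M_\vartheta$. This increases $B$ only by a constant. Summing over the grid gives the bound $C_B\sum_{j\ge A-2}e^{-cj^2}$, which tends to zero as $A\to\infty$. ∎

## References

1. J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, 1985.
2. H. Chen, J. Chen and J. D. Kalbfleisch. A modified likelihood ratio test for homogeneity in finite mixture models. *J. R. Stat. Soc. B* 63, 2001.
3. J. Chen and P. Li. Hypothesis test for normal mixture models: the EM approach. *Ann. Statist.* 37, 2009.
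4. H. Kasahara and K. Shimotsu. Testing the order of multivariate normal mixture models. arXiv:1902.02920.
5. N. Kariya and S. Watanabe. Testing homogeneity for normal mixture models: variational Bayes approach. arXiv:1912.07041.
6. K. Watanabe and S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *J. Mach. Learn. Res.* 7, 2006.
7. C. Wang and Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.
8. T. M. Pham, D. Le and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.
9. N. Verzelen and E. Arias-Castro. Detection and feature selection in sparse mixture models. *Ann. Statist.* 45, 2017.
10. S. Kuriki and A. Takemura. The tube method for the moment index in projection pursuit. *J. Statist. Plann. Inference* 138, 2008.
11. E. Subag and O. Zeitouni. The extremal process of critical points of the pure $p$-spin spherical spin glass model. *Probab. Theory Related Fields* 168, 2017.
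12. P. J. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci. USA* 115, 2018.
13. I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29, 2001.
14. N. El Karoui. On the largest eigenvalue of Wishart matrices with identity covariance when $n$, $p$ and $p/n$ tend to infinity. arXiv:math/0309355.
15. A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19, 2014.
16. V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50, 2022.
17. G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* 200, 2006.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
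19. S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261, 2019.
20. K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91, 1998.
21. A. Auffinger, G. Ben Arous and J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66, 2013.
22. A. Auffinger and G. Ben Arous. Complexity of random smooth functions on the high-dimensional sphere. *Ann. Probab.* 41, 2013.
23. E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.* 45, 2017.
24. W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350, 2017.
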